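# Instability of greedy recovery of sparse overcomplete representations when the noise is underestimated

Claude

*Autonomous unpublished manuscript*

***Abstract*—The orthogonal greedy algorithm (OGA) and the stepwise projection algorithm (SPA) are usually analyzed with a stopping tolerance δ at least as large as the noise level ε. We ask how far δ can fall below ε. Consider a unit-norm tight frame in ℜⁿ with mutual coherence at most μ, and a signal with at most 1/(4μ) nonzero coefficients, each of magnitude at least 4ε. Let K = n(1 − δ²/ε²). If K ≤ 1/(8μ), both algorithms have coefficient error at most √2 ε. Conversely, let n be a power of 2, let μ ≥ (1+κ)/√n for a fixed κ > 0, and let μK exceed a constant depending on κ. We construct unions of two orthonormal bases, with adversarial noise, on which the error of the SPA is an arbitrarily large multiple of ε, and others on which the error of the OGA is at least exp(c√K) ε/√n. When μK exceeds a constant times ln n, the worst-case error of the OGA is exp(Θ(K)) ε.**

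***Index Terms*—Greedy algorithm, mutual coherence, orthogonal least squares, orthogonal matching pursuit, sparse representation, tight frame, unknown noise level.**

## I. Introduction

Let $\Phi=[\phi_1\cdots\phi_m]\in\Re^{n\times m}$ have unit-norm columns, called atoms, with $|\phi_i^T\phi_j|\le\mu$ for $i\ne j$, where $\mu>0$. We observe $y=\Phi\alpha^o+z$ and wish to estimate the sparse vector $\alpha^o\neq0$. Write

$$\mathcal J^o:=\mathrm{supp}(\alpha^o),\quad N:=|\mathcal J^o|,\quad \alpha^o_{\min}:=\min_{j\in\mathcal J^o}|\alpha^o_j|,\quad \epsilon:=\|z\|_2>0 .$$

Two standard methods add one atom at a time, refit by least squares, and stop once the residual has norm at most $\delta$. The orthogonal greedy algorithm (OGA), or orthogonal matching pursuit, adds the atom most correlated with the residual. The stepwise projection algorithm (SPA), or orthogonal least squares, adds the atom that reduces the residual most; see [1].

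Donoho, Elad, and Temlyakov [4] showed that the OGA with $\delta=\epsilon$ identifies $\mathcal J^o$ when

$$\mu(2N-1)<1,\qquad \alpha^o_{\min}>\frac{2\epsilon}{1-\mu(2N-1)} . \tag{1}$$

Tseng [13] gave conditions of this type for both algorithms with $\delta\ge\epsilon$. Herzet, Drémeau, and Soussen [6] proved that (1) makes both select $\mathcal J^o$ in their first $N$ steps. The first inequality in (1) cannot be relaxed [3].

Tseng also treated the case $\delta<\epsilon$, but only for a solution $\alpha^\delta$ of

$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|\Phi\alpha-y\|_2\le\delta. \tag{2}$$

For (2), this case has a general theory based on the quotient property [2], [14]. For the OGA, guarantees that do not use $\epsilon$, such as [9], [15], limit the number of steps so that all submatrices of the relevant size are well conditioned.

In this paper, we study how far the greedy guarantees of [13] extend to $\delta<\epsilon$. We work in a favorable setting: $\Phi$ is a tight frame, i.e., $\Phi\Phi^T=(m/n)I$, and

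$$\mu N\le\tfrac14,\qquad \alpha^o_{\min}\ge4\epsilon, \tag{3}$$

which implies (1). We measure the underestimate by the number $K\in(0,n]$ for which

$$\delta^2=(1-K/n)\,\epsilon^2. \tag{4}$$

Theorem 1 shows that both algorithms have error at most $\sqrt2\,\epsilon$ when $K\le1/(8\mu)$, and that the error of the OGA never exceeds $5\sqrt n\,4^K\epsilon$.

Our main result, Theorem 2, gives the corresponding lower bounds for unions of two orthonormal bases. It requires $n$ to be a power of 2 and $\mu\ge(1+\kappa)/\sqrt n$ for a fixed $\kappa\in(0,1]$. (Two orthonormal bases always have coherence at least $1/\sqrt n$.) For $\mu=(1+\kappa)/\sqrt n$ and $\delta=(1-\vartheta)\epsilon$, the worst-case ratio of the $\ell_2$ coefficient error to $\epsilon$ in this setting is as follows, with constants depending on $\kappa$.

| Relative underestimate | OGA | SPA |
|---|---|---|
| $\vartheta\le1/(32\sqrt n)$ | at most $\sqrt2$ | at most $\sqrt2$ |
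| $\vartheta\ge C/\sqrt n$ | at least $\exp(c\sqrt{\vartheta n})$ | infinite |
| $\vartheta\ge C(\ln n)/\sqrt n$ | $\exp(\Theta(\vartheta n))$ | infinite |

Here "infinite" refers to the supremum over instances in a fixed dimension. In the same setting, (2) has error $O(\epsilon)$ for all $\vartheta\le n^{-1/4}$; see (6). Thus three methods with similar guarantees at $\delta=\epsilon$ behave very differently just below it.

The closest negative result that we know is due to Siegel and Xu [11, Proposition 1]. They make the coefficients of the OGA arbitrarily large using five atoms whose coherence tends to 1. Soussen et al. [12] steer the SPA to prescribed sets of atoms using inputs with rapidly decaying coefficients. Neither device is available here. Our atoms are almost as incoherent as possible, and the algorithm must be led to an ill-conditioned set while removing only $O(\epsilon^2/n)$ energy per step on average.

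All results are worst-case. The dictionaries are constructed for the purpose, and we make no claim about random noise or about a particular classical dictionary.

## II. Notations and Basic Estimates

We will also run the algorithms on matrices whose columns $\psi_j$ are not normalized. Given a set $\mathcal J$ of selected columns, the *residual* $r$ is the signal minus its projection onto their span. For $j\notin\mathcal J$, let $d_j$ be the distance of $\psi_j$ from that span. The *score* of $\psi_j$ is

$$|\psi_j^Tr|\ \text{ for the OGA},\qquad |\psi_j^Tr|/d_j\ \text{ for the SPA},$$

with score 0 if $d_j=0$. Adding $\psi_j$ decreases $\|r\|_2^2$ by $(\psi_j^Tr/d_j)^2$, so each algorithm selects a column of largest score. Ties may be broken arbitrarily throughout. A *complete run* on an invertible matrix continues until all columns are selected.

*Lemma 1:*

(a) If $x$ has at most $M$ nonzeros, then
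$$\|\Phi x\|_2^2\ge(1+\mu)\|x\|_2^2-\mu\|x\|_1^2\ge(1-\mu(M-1))\|x\|_2^2 .$$

(b) If (3) holds and $\delta\le\epsilon$, then each algorithm takes at least $N$ steps, and its first $N$ steps select $\mathcal J^o$.

*Proof:* Part (a) is [13, Lemma 1(a)]. By [6, Theorem 4], under (1) both selection rules choose indices in $\mathcal J^o$ during their first $N$ steps. While $\mathcal J\subsetneq\mathcal J^o$, part (a) gives $\|r\|_2\ge\frac{\sqrt3}2\alpha^o_{\min}-\epsilon>\delta$, so neither algorithm stops early. ■

Call a real sequence $(\sigma_j)$ *balanced* if $|\sigma_j|\le1$ and $|\sum_{j\in\mathcal I}\sigma_j|\le10\sqrt{|\mathcal I|}$ for every interval $\mathcal I$ of indices. Define the norm

$$\|x\|_*:=\sup\Big\{\Big|\sum_j\sigma_jx_j\Big| : \sigma\text{ balanced}\Big\}\le\|x\|_1 .$$

A nonnegative monotone sequence is a nonnegative combination of indicators of intervals. Hence such a sequence $x$ of length $l$ satisfies $\|x\|_*\le10\sqrt l\,\|x\|_\infty$. Similarly, for $0<q<1$, the sequence $(1,q,\dots,q^l)$ and its reversal satisfy

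$$\|\cdot\|_*\le10\sum_{i\ge1}(1-q)q^{i-1}\sqrt i\le 10/\sqrt{1-q}. \tag{5}$$

For integers $a,j\ge0$ with binary digits $a_t,j_t$, let $\chi_a(j):=(-1)^{\sum_ta_tj_t}$ and $\sigma(j):=(-1)^{\sum_tj_tj_{t+1}}$. The following is the Walsh form of the Rudin–Shapiro estimate [10].

*Lemma 2:* For every $a$, the sequence $\sigma(j)\chi_a(j)$ is balanced.

*Proof:* On a dyadic interval of length $2^b$, the exponent of $-1$ is $j_0j_1+\dots+j_{b-2}j_{b-1}$ plus an affine function of $j_0,\dots,j_{b-1}$. The sum over the $\lfloor b/2\rfloor$ digits in odd positions vanishes unless the other digits satisfy $\lfloor b/2\rfloor$ independent affine equations modulo 2. The total therefore has magnitude at most $2^{\lceil b/2\rceil}$. Any interval is a disjoint union of dyadic intervals, at most two of each length, and $2\sqrt2/(1-2^{-1/2})<10$. ■

## III. Stable Recovery from Tight Frames

*Theorem 1:* Assume that $\Phi$ is a tight frame and that (3) and (4) hold.

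(a) If $\mu(N+2K)<1$, then the output $\alpha$ of either algorithm satisfies
$$\|\alpha-\alpha^o\|_2\le\frac{\epsilon}{\sqrt{1-\mu(N+2K)}} .$$

(b) For every $K\in(0,n]$, we have $\|\alpha^{\rm OGA}-\alpha^o\|_2\le5\sqrt n\,4^K\epsilon$.

*Proof:* Let $r_0$ be the residual after $\mathcal J^o$ is selected, so $\|r_0\|_2\le\epsilon$. Suppose that $k$ further steps are taken, with residuals $r_1,\dots,r_k$. Tightness gives $\|\Phi^Tr\|_\infty\ge\|r\|_2/\sqrt n$, so each step decreases $\|r\|_2^2$ by at least $\delta^2/n$. If $k\ge1$, then

$$\delta^2<\|r_{k-1}\|_2^2\le\epsilon^2-(k-1)\delta^2/n .$$

For $K\le n/2$, this gives $k\le2K+1$. For $K>n/2$, we have $k\le n<2K$.

The error $x:=\alpha-\alpha^o$ is supported on the selected atoms, and $\Phi x=z-r_k$ is the projection of $z$ onto their span. Lemma 1(a) now proves (a).

For (b), label the additional atoms $\phi_1,\dots,\phi_k$ in order of selection. Then

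$$\sum_{j=t}^k(\phi_j^Tr_{t-1})x_j=r_{t-1}^T\Phi x=\|r_{t-1}\|_2^2-\|r_k\|_2^2 .$$

The multiplier of $x_t$ has the largest magnitude, which is at least $\|r_{t-1}\|_2/\sqrt n$. Hence $|x_t|\le\sqrt n\,\epsilon+\sum_{t<j\le k}|x_j|$, and so $\sum_{t=1}^k|x_t|\le(2^k-1)\sqrt n\,\epsilon$. It follows that $\|\Phi_{\mathcal J^o}x_{\mathcal J^o}\|_2\le2^k\sqrt n\,\epsilon$. By Lemma 1(a), $\|x\|_2\le(1+2/\sqrt3)2^k\sqrt n\,\epsilon$, which proves (b). ■

The doubling argument in (b) is the familiar one for pivoted triangular factorizations [7, Chapter 8].

For comparison, under the same assumptions the arguments of [2], [13] give

$$\|\alpha^\delta-\alpha^o\|_2=O\big(\epsilon+\sqrt{\mu n}\,(\epsilon-\delta)\big). \tag{6}$$

Indeed, $\alpha^o+(1-\delta/\epsilon)(n/m)\Phi^Tz$ is feasible for (2). So $x:=\alpha^\delta-\alpha^o$ satisfies $\|x\|_1\le2\|x_{\mathcal J^o}\|_1+\sqrt n(\epsilon-\delta)$. Also $\|\Phi x\|_2\le2\epsilon$, and applying the pseudo-inverse of $\Phi_{\mathcal J^o}$ to $\Phi x$ gives $\|x_{\mathcal J^o}\|_1\le3\sqrt N\epsilon+\frac13\|x\|_1$. These inequalities and Lemma 1(a) yield (6).

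## IV. Ill-Conditioning from Small Inner Products

The lower bounds have three ingredients. This section constructs a *ramp*. It consists of $O(L)$ vectors with inner products $O(1/L)$, which the algorithms select with scores of order 1, and whose Gram matrix has eigenvalues $O(L^{-2})$. Section V constructs unstable systems with no coherence restriction. Section VI attaches such a system to the nearly null directions of some ramps, which hides its coherence, and embeds everything in two orthonormal bases.

For $A\in\Re^{l\times2}$ with $\|A\|_2<1$, let

$$D:=(I-A^TA)^{1/2},\qquad X:=(I-AA^T)^{1/2}=I-A(I+D)^{-1}A^T. \tag{7}$$

Note that $XA=AD$.

*Lemma 3:* There is an absolute constant $C_0\ge1$ such that, for every $L\ge1$, there exist $l\le C_0L$, $A\in\Re^{l\times2}$ with $\|A\|_2<1$, and $\xi\in\Re^l$ with the following properties.

(a) Each row of $A$ has $\ell_2$-norm at most $C_0/\sqrt L$, each column has $\|\cdot\|_*\le C_0$, and $\|D\|_2\le C_0/L$.

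(b) In every complete run of either algorithm with matrix $X$ and signal $\xi$, each selected column has score at least $1/2$. Each residual $\xi'$, including $\xi$ itself, satisfies
$$\|X\xi'\|_\infty\le2,\qquad\|A^T\xi'\|_2\le C_0,\qquad\|\xi'\|_\infty\le C_0 .$$

*Proof:* We will choose $a_i\in\Re^2$, $b_i\in\Re$, and a positive definite $\bar M\in\Re^{2\times2}$. For $\mathcal J\subseteq\{1,\dots,l\}$, let

$$M_{\mathcal J}:=\bar M+\sum_{i\notin\mathcal J}a_ia_i^T,\qquad x_{\mathcal J}:=M_{\mathcal J}^{-1}\sum_{i\in\mathcal J}b_ia_i .$$

Let $A$ have rows $a_i^TM_\emptyset^{-1/2}$, and let $\xi:=X^{-1}b$. Then $D^2=M_\emptyset^{-1/2}\bar MM_\emptyset^{-1/2}$ is positive definite. Take Schur complements in $X^TX=I-AA^T$. After $\mathcal J$ is selected, a column $i\notin\mathcal J$ has correlation with the residual and squared distance from the selected span equal to

$$b_i+a_i^Tx_{\mathcal J}\qquad\text{and}\qquad d_i^2=1-a_i^TM_{\mathcal J}^{-1}a_i. \tag{8}$$

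*The construction.* Let $p:=1+\tau$ and, for integers $s$,

$$u_s:=\big(\cos\tfrac{\pi s}{20},\ \sin\tfrac{\pi s}{20}\big)^T,\qquad H_s:=\sum_{t=-\infty}^sp^{4t}u_tu_t^T .$$

The matrices $u_tu_t^T-I/2$ are periodic in $t$ with mean zero. Summation by parts gives $H_s=\frac{p^{4s}}{8\tau}(I+O(\tau))$. Hence we can fix $\tau>0$ so small that $\cos\frac\pi{20}+17\tau<1$ and

$$\|H^{-1}H_{s'}-I\|_2\le17\tau\quad\text{if } H_{s-1}\preceq H\preceq H_s,\ \ s'\in\{s,s+1\}. \tag{9}$$

Let $S\ge1$ be the least integer with $p^{2S}\ge L$. Let $P$ be a large constant; until it is fixed, implied constants do not depend on it. Put

$$\bar M:=PH_0,\qquad F_s:=Pp^{1-s}H_su_s\ \ (1\le s\le S),\qquad F_{S+1}:=0 .$$

For $s=S,\dots,1$, *stage $s$* consists of two groups of indices:

- $\lceil Pp^{2s}\rceil$ *main* indices, with $a_i=p^su_s$ and $b_i=0$;
- $n_s:=\lceil P^2p^{s+S}\rceil$ *steering* indices, with
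$$b_i=\beta_s:=1+p^{s-S}/\sqrt P,\qquad a_i=(F_s-F_{s+1})/(n_s\beta_s).$$

Since $\|F_s\|_2=O(Pp^{3s})$, a steering index of stage $s$ has $\|a_i\|_2=O(p^{2s-S}/P)$. The sum of $\|a_i\|_2^2$ over its group is $O(p^{4s})$.

*The order of selection.* We claim that the stages are completed in the order $S,\dots,1$. Suppose that $\mathcal J$ contains all stages above $s$, part of stage $s$, and nothing else. Then

$$M_{\mathcal J}=PH+O(p^{4s}),\qquad H=H_s-\lambda p^{4s}u_su_s^T$$

for some $\lambda\in[0,1]$. The error term accounts for rounding and for the steering indices. If a fraction $\omega$ of the steering indices of stage $s$ lies in $\mathcal J$, then

$$x_{\mathcal J}=(1-\omega)p^{-s}H^{-1}H_{s+1}u_{s+1}+\omega p^{1-s}H^{-1}H_su_s+O(p^{-s}/P), \tag{10}$$

with the first term absent if $s=S$. In particular, $\|x_{\mathcal J}\|_2=O(p^{-s})$. Now (8) gives the following for both algorithms.

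First, a steering index of stage $t\le s$ has score $\beta_t+O(p^{s-S}/P)$. For large $P$, this error is much smaller than the gap $\beta_s-\beta_t\ge(1-1/p)p^{s-S}/\sqrt P$ for $t<s$.

Second, a main index of stage $t\le s$ has $d_i=1-O(1/P)$. By (9) and (10), its score is at most

$$p^{t+1-s}\Big(\max_{s'\in\{s,s+1\}}|u_t^Tu_{s'}|+17\tau\Big)+O(1/P).$$

For $1\le s-t\le18$, the first term is at most $\cos\frac\pi{20}+17\tau<1$. For $s-t\ge19$, it is at most $p^{-18}(1+17\tau)<1$.

Third, if $\omega=1$, a remaining main index of stage $s$ has correlation

$$p\,\big(1+\lambda p^{4s}u_s^TH^{-1}u_s\big)+O(1/P)\ge p-O(1/P).$$

Fix $P$ large. If a steering index of stage $s$ remains, it beats every index of a lower stage. If none remains, every remaining main index of stage $s$ does so. This proves the claim. It also shows that the selected scores are at least $1/2$ and that all correlations have magnitude at most 2, i.e., $\|X\xi'\|_\infty\le2$.

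*The remaining bounds.* Let $\bar x$ be $x_{\mathcal J}$ for the full index set. Summing (8) against $a_i$ over $i\notin\mathcal J$ gives

$$DA^T\xi'=A^TX\xi'=M_\emptyset^{-1/2}\bar M(\bar x-x_{\mathcal J}).$$

Hence $\|A^T\xi'\|_2^2=(\bar x-x_{\mathcal J})^T\bar M(\bar x-x_{\mathcal J})=O(1)$. By (7), $\|\xi'\|_\infty\le2+\|A^T\xi'\|_2$. This proves (b).

Finally, $l=O(p^{2S})=O(L)$, $\|M_\emptyset^{-1/2}\|_2=O(p^{-2S})$, and $\|a_i\|_2=O(p^S)$. These give the bounds on $D$ and on the rows of $A$. List each group consecutively. A group in stage $s$ then contributes $O(p^{2s-2S})$ to the norm $\|\cdot\|_*$ of a column of $A$. Summing over $s$ proves (a). ■

## V. Large Coefficients from Toeplitz Systems

Let $R\in\Re^{h\times h}$ be an invertible Toeplitz matrix, $V\in\Re^{h\times\nu}$, and $f\in\Re^h$, with

$$R^TR+VV^T=I. \tag{11}$$

We call $(R,V,f)$ *$(\eta,\Gamma)$-admissible* for an algorithm if the following hold.

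(A1) Each row of $V$ has $\ell_1$-norm at most $\eta$, and $\sum_{j,s}|V_{js}|\le\Gamma\sqrt h$.

(A2) Each column of $R$ has $\|\cdot\|_*\le1+\eta$, and $\|R^Tf\|_\infty\le1/10$.

(A3) In every complete run with matrix $R$ and signal $f$, each selected column has score at least $1/\Gamma$. Each residual $f'$, including $f$, satisfies $\|f'\|_\infty\le1$ and $\|f'\|_*\le\sqrt h$.

For the OGA we use a triangular matrix with an exponentially large inverse, in the spirit of Kahan's example [8]. The additional requirements are that the scores do not decay and that $I-R^TR$ has small rank.

*Lemma 4:* For every $\eta>0$ there exist $Q_0\ge2$ and $\Gamma$ such that, whenever $\nu\ge2$ and $Q:=(3h)^{1/\nu}\ge Q_0$, there is an $(\eta,\Gamma)$-admissible triple for the OGA with

$$\|R^{-1}f\|_2\ge\frac{e^{2h/Q}}{10\sqrt Q}.$$

*Proof:* Implied constants are absolute, and $Q_0$ is taken large. For $s=1,\dots,\nu$, let

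$$q_s:=\frac{1-Q^{-s}}{1+Q^{-s}},\qquad B_s(\zeta):=\frac{q_s-\zeta}{1-q_s\zeta},\qquad B(\zeta):=\prod_{s=1}^\nu B_s(\zeta)=\sum_{u\ge0}b_u\zeta^u .$$

Index rows and columns by $0,\dots,h-1$. Let $R_{ij}:=b_{j-i}$ for $j\ge i$ and $R_{ij}:=0$ otherwise. Let every entry of $f$ be $1/10$. Let $V_{js}$ be the $j$th Taylor coefficient of the Takenaka–Malmquist function

$$E_s(\zeta):=\frac{\sqrt{1-q_s^2}}{1-q_s\zeta}\prod_{t<s}B_t(\zeta).$$

Telescoping gives $1-B(\zeta)B(\zeta')=(1-\zeta\zeta')\sum_sE_s(\zeta)E_s(\zeta')$. Dividing by $1-\zeta\zeta'$ and comparing coefficients proves (11).

Let $S_u:=b_0+\dots+b_u$. We claim that

$$|S_u|<S_0=1-O(1/Q),\qquad1\le u<h. \tag{12}$$

For $t\ne s$, we have $B_t(1/q_s)=(Q^{-s}+Q^{-t})/(Q^{-s}-Q^{-t})$. Partial fractions for $B(\zeta)/(1-\zeta)$ therefore give

$$S_u=(-1)^\nu+\sum_{s=1}^\nu(-1)^{s-1}\omega_sq_s^u, \tag{13}$$

where

$$\omega_s:=(1+q_s)\Pi_{s-1}\Pi_{\nu-s},\qquad\Pi_j:=\prod_{i=1}^j\frac{1+Q^{-i}}{1-Q^{-i}} .$$

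The three factors of $\omega_s$ are monotone in $s$ and lie within $O(1/Q)$ of $2,1,1$. So $\omega_s-2$ has magnitude and total variation $O(1/Q)$. Consequently,

$$T_j:=(-1)^\nu+\sum_{s>j}(-1)^{s-1}\omega_s=(-1)^j+O(1/Q),\qquad0\le j\le\nu,$$

and $T_0=S_0$. Put $x_0:=0$, $x_s:=q_s^u$, $x_{\nu+1}:=1$, and $\pi_j:=x_{j+1}-x_j$. Then $S_u=\sum_{j=0}^\nu\pi_jT_j$ is a convex combination of the $T_j$. Write $x_s=e^{-g_s}$. Then $Q\le g_s/g_{s+1}\le2Q$ and $g_\nu\le3uQ^{-\nu}<1$.

Suppose that $g_1\le1$. Then $\pi_0\ge1/e$, so $S_u>-S_0$. Also

$$S_0-S_u\ge\pi_1-O(1/Q)(1-x_2)\ge(g_1-g_2)/e-O(g_2/Q)>0 .$$

Otherwise, choose $1\le j<\nu$ with $g_j>1\ge g_{j+1}$. Considering $g_j\ge2$ and $g_j<2$ separately shows that $\pi_j\ge1/5$. Moreover,

$$\pi_{j-1}+\pi_{j+1}\ge\frac{e^{-g_j}}2+\frac{g_{j+1}}3\ge\frac{e^{-g_j}}2+\frac{g_j}{6Q}\ge\frac{\ln Q}{12Q}.$$

Thus the even indices and the odd indices each carry weight at least $(\ln Q)/(12Q)$. Hence $|S_u|\le1-(\ln Q)/(6Q)+O(1/Q)<S_0$. This proves (12).

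After columns $0,\dots,t-1$ are selected, the residual is $f$ with its first $t$ entries set to zero. Its correlation with column $j\ge t$ is $S_{j-t}/10$. By (12), the OGA next selects column $t$, with score at least $1/20$. This proves (A3) and the second part of (A2).

By (13), $b_u=\sum_s(-1)^s\omega_s(1-q_s)q_s^{u-1}$ for $u\ge1$. So (5) bounds the norm $\|\cdot\|_*$ of each column of $R$ by $1+O(Q^{-1/2})$, completing (A2).

In the partial fraction expansion of $E_s$, the coefficient of $1/(1-q_t\zeta)$ is $O(Q^{-s/2})$ for each $t\le s$. This follows from the formula for $B_{t'}(1/q_t)$ and from $(1-q_t^2)/(q_s-q_t)=O(1)$ for $t<s$. Hence

$$|V_{js}|\le O(Q^{-s/2})\sum_{t\le s}q_t^j .$$

Each row of $V$ thus has $\ell_1$-norm $O(Q^{-1/2})$, and $\sum_{j,s}|V_{js}|=O(Q^{\nu/2})=O(\sqrt h)$. This proves (A1).

Finally, let $v_i:=q_1^{-i}$. The entries of $R^Tv$ are the first $h$ Taylor coefficients of

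$$\frac{B(\zeta)}{1-\zeta/q_1}=\frac{q_1}{1-q_1\zeta}\prod_{s\ge2}B_s(\zeta).$$

Since $|B_s|=1$ on the unit circle, Parseval's identity gives $\|R^Tv\|_2\le q_1/\sqrt{1-q_1^2}$. Therefore

$$\|R^{-1}f\|_2\ge\frac{v^Tf}{\|R^Tv\|_2}\ge\frac{\sqrt{1-q_1^2}}{10\,q_1^{h}}\ge\frac{e^{2h/Q}}{10\sqrt Q}.\qquad■$$

For the SPA, a system of constant size suffices, because an atom very close to the selected span can still have a large score.

*Lemma 5:* For every $\eta>0$ there exist $h$ and $\Gamma$ such that $\|R^{-1}f\|_2$ is unbounded over the $(\eta,\Gamma)$-admissible triples for the SPA with this $h$ and $\nu=1$.

*Proof:* Take $h\ge\max\{2,100/\eta^2\}$, $\gamma:=1/(10h^2)$, $\Gamma:=2/\gamma$, and $0<t\le1/h$. Let $\mathbf 1$ be the all-ones vector and $\beta_i:=i-(h+1)/2$ for $i=1,\dots,h$. Put

$$R:=I-\frac{1-t}h\mathbf 1\mathbf 1^T,\qquad V:=\sqrt{\frac{1-t^2}h}\,\mathbf 1,\qquad f:=\gamma(\beta+\mathbf 1).$$

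Then (11) holds, $\|R^{-1}\|_2=1/t$, and $\|f\|_2\le1/10$. Conditions (A1), (A2), and the residual bounds in (A3) follow directly. Also $R^{-1}f=\gamma(\beta+\mathbf 1/t)$, which is unbounded as $t\to0$.

It remains to bound the scores. If two columns $i,j$ are unselected, their difference $e_i-e_j$ is orthogonal to every selected column. So their correlations differ by $|f_i-f_j|\ge\gamma$, and one of them has score at least $\gamma/2$. If only column $i$ remains, then $R^{-1}e_i$ is normal to the selected span, and the score is

$$\frac{|e_i^TR^{-1}f|}{\|R^{-1}e_i\|_2}\ge\gamma\Big(1-\frac{th}2\Big)\ge\frac\gamma2 .\qquad■$$

## VI. Unstable Recovery from Two Orthonormal Bases

*Theorem 2:* For every $\kappa\in(0,1]$ there exist $C,c>0$ with the following property. Let $n$ be a power of 2, let $N\ge1$ and $T>0$, and assume

$$\frac{1+\kappa}{\sqrt n}\le\mu\le\frac1{4N},\qquad\frac{2C}\mu\le K\le n .$$

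For each of the two algorithms, there exist a dictionary $\Phi=[I\ \ U]$ with $U$ orthogonal and $\max_{i,j}|U_{ij}|\le\mu$, a set $\mathcal J^o$ of size $N$, and a noise vector $z\ne0$ with $\|\Phi^Tz\|_\infty\le C\epsilon/\sqrt n$, such that, respectively,

$$\|\alpha^{\rm OGA}-\alpha^o\|_2\ge\frac{\epsilon}{\sqrt n}\exp\big(cK^{1-C/(\mu K)}\big), \tag{14}$$

$$\|\alpha^{\rm SPA}-\alpha^o\|_2\ge T\epsilon. \tag{15}$$

These bounds hold for every $\alpha^o$ with support $\mathcal J^o$ and $\alpha^o_{\min}\ge4\epsilon$, every tolerance $0\le\delta\le\epsilon\sqrt{1-K/n}$, and every way of breaking ties.

*Proof:* We choose the parameters, construct $U$, bound its entries, and then follow the algorithm.

*Parameters.* Fix a power of two $d\ge2$, depending only on $\kappa$, such that

$$\mu_0:=\sqrt{\frac d{(d-1)n}}\le\frac{1+\kappa/2}{\sqrt n}.$$

Let $\eta:=\kappa/(10C_0)$. Take $Q_0$ and a common $\Gamma\ge10$ from Lemmas 4 and 5. We will choose $\theta>0$ small, and then $C$ large. Implied constants below may depend on $\kappa$, but not on $\theta$ or $C$.

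Let $k$ be the power of two with $\theta^2K/2<k\le\theta^2K$. Taking $C$ large makes $\mu k$, and hence $k$, as large as needed. For the OGA, take $(R,V,f)$ from Lemma 4 with

$$h:=k,\qquad\nu:=\Big\lfloor\min\Big\{\theta\mu k,\ \frac{\ln(3k)}{\ln Q_0}\Big\}\Big\rfloor\ge2 .$$

For the SPA, take it from Lemma 5 with $\|R^{-1}f\|_2\ge T\sqrt n$. In both cases $h\le k$, $\nu\le\theta\mu k$, and $\nu=O(\ln k)$.

Apply Lemma 3 with $L:=\min\{k,\sqrt{\theta n}\}/\nu$. Since $k\le\theta n$ and $\mu\sqrt n\ge1$,

$$L\ge\sqrt k/\nu,\qquad\mu^2kL\ge\theta^{-1/2},\qquad\nu l=O\big(\min\{k,\sqrt{\theta n}\}\big). \tag{16}$$

*A flat orthogonal matrix with a zero block.* Define the usual skew conference matrices by $Z_1:=[0]$ and

$$Z_{2j}:=\begin{bmatrix}Z_j&Z_j+I\\Z_j-I&-Z_j\end{bmatrix}.$$

Then $Z_d$ has zero diagonal, its other entries are $\pm1$, and $Z_dZ_d^T=(d-1)I$. Let $n':=n/d$ and $H_{ij}:=\sigma(i)\sigma(j)\chi_i(j)/\sqrt{n'}$ for $0\le i,j<n'$. The matrix $U_0:=Z_d\otimes H/\sqrt{d-1}$ is orthogonal, with entries bounded by $\mu_0$. Denote its columns by $u_0,\dots,u_{n-1}$, and those of $I$ by $e_0,\dots,e_{n-1}$.

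Call an index *inner* if it is less than $n'$, and *outer* otherwise. If $i,j$ are inner, then $e_i^Tu_j=0$. If $i$ is outer and $x\in\Re^{n'}$, then Lemma 2 gives, for every $a$,

$$\Big|e_i^T\sum_jx_ju_j\Big|\le\mu_0\|x\|_*,\qquad\Big|u_i^T\sum_j\chi_a(j)x_je_j\Big|\le\mu_0\|x\|_*. \tag{17}$$

*The second basis.* Let $G_0\in\Re^{n\times h}$ and $G_1,\dots,G_\nu\in\Re^{n\times l}$ be disjoint blocks of consecutive inner columns of $U_0$, and let $G:=[G_0\cdots G_\nu]$. There is room for them when $\theta$ is small. Let $W$ have the $2\nu$ orthonormal columns

$$k^{-1/2}\sum_{i<k}\chi_a(i)e_i,\qquad a=1,3,\dots,4\nu-1,$$

grouped into pairs $W_1,\dots,W_\nu$. Then $W^TG=0$, and (17) gives $\|W^Tu_j\|_\infty\le10\mu_0$ for outer $j$. Define

$$\Psi_s:=G_sX+W_sA^T,\qquad[w_s\ \ w_s']:=W_sD-G_sA,\qquad s=1,\dots,\nu,$$

$$\Psi_0:=G_0R+[w_1\cdots w_\nu]V^T .$$

The first line is the orthogonal dilation of Halmos [5]. By (7) and (11), the columns of $\Psi_0,\dots,\Psi_\nu$ are orthonormal.

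Complete the columns of $\begin{bmatrix}R\\V^T\end{bmatrix}$ to an orthogonal matrix $\begin{bmatrix}R&V'\\V^T&\Lambda\end{bmatrix}$. Then $V'V'^T=I-RR^T$. Since $R$ is Toeplitz, this is $VV^T$ with its rows and columns reversed. After rotating the last $\nu$ columns, we may therefore assume that $V'$ is $V$ with its rows reversed. Put

$$\hat W:=\big[\,w_1'\cdots w_\nu'\quad G_0V'+[w_1\cdots w_\nu]\Lambda\,\big].$$

Let $\Omega$ be the orthogonal matrix that maps each $G_s$ to $\Psi_s$, maps $W$ to $\hat W$, and fixes all vectors orthogonal to $G$ and $W$. Set $U:=\Omega U_0$.

The inner columns of $U$ are the columns of the $\Psi_s$, together with unchanged columns of $U_0$. For outer $j$, we have $\Omega u_j-u_j=(\hat W-W)W^Tu_j$. Split any $x\in\Re^n$ into its component along $G_0$ and the remainder. By (A1) and the Cauchy–Schwarz inequality,

$$\|\hat W^Tx\|_1\le\Gamma\sqrt h\,\|G^Tx\|_\infty+\sqrt{2\nu}\big(\sqrt{\nu l}\,\|G^Tx\|_\infty+\|W^Tx\|_2\big).$$

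Hence, by (16), for outer $j$,

$$|x^T(\Omega u_j-u_j)|\le O(\mu_0)\big(\sqrt{\theta n}\,\|G^Tx\|_\infty+\sqrt\nu\,\|W^Tx\|_2\big). \tag{18}$$

*Coherence.* There are four cases.

- If $i,j$ are outer, then (18) with $x=e_i$ gives $|U_{ij}|\le\mu_0(1+O(\sqrt\theta))$.
- If $i$ is inner and $j$ is outer, then (18) gives $|U_{ij}|\le\mu_0(1+O(\nu/\sqrt k))$.
- If $i$ is outer and $j$ is inner, use (7), (17), Lemma 3(a), (A1), and (A2). The entry is at most $\mu_0(1+O(L^{-1/2}))$ in magnitude in $\Psi_1,\dots,\Psi_\nu$, and at most $\mu_0(1+\eta+C_0\eta)$ in $\Psi_0$.
- If $i,j$ are inner, only the $W$-component contributes. Lemma 3(a), (A1), and (16) give $|U_{ij}|=O((kL)^{-1/2})=O(\theta^{1/4}\mu)$.

For small $\theta$ and large $C$, the first three bounds are at most $(1+\kappa/3)\mu_0\le\mu$, and the last is at most $\mu$.

*The noise.* Let $k':=k+\lceil\theta n\rceil$. Choose strictly decreasing numbers $z_0,\dots,z_{k'-1}$, lying in $[8,9]$ for $i<k$ and in $[\frac1{4\Gamma},\frac1{2\Gamma}]$ for $i\ge k$. Set

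$$z:=\sum_{i<k'}z_ie_i+\sum_{s=1}^\nu G_s\xi+G_0f .$$

Let $\mathcal J^o$ index $e_{k'},\dots,e_{k'+N-1}$. These indices are inner for small $\theta$, because $N\le\sqrt n\le\theta n$.

Let $E:=\sum_{k\le i<k'}z_i^2$. Then $\theta n/(16\Gamma^2)\le E=O(\theta n)$ and $\epsilon^2-E=O(k)=O(\theta^2K)$. For small $\theta$, this gives

$$\epsilon^2\le n,\qquad E\ge(1-K/n)\epsilon^2\ge\delta^2. \tag{19}$$

*The run.* By Lemma 1(b), the algorithm first selects $\mathcal J^o$, after which the residual is $z$. We claim that, until it stops, it selects atoms in four phases:

1. $e_0,\dots,e_{k-1}$, in order;
2. all columns of $\Psi_1,\dots,\Psi_\nu$, following $\nu$ interleaved complete runs on $(X,\xi)$;
3. all columns of $\Psi_0$, following a complete run on $(R,f)$;
4. $e_k,\dots,e_{k'-1}$, in order.

Assume that this holds up to the current step. After Phase 1, projecting out the selected atoms turns $\Psi_s$ into $G_sX$ for $s\ge1$. After Phase 2, it turns $\Psi_0$ into $G_0R$. So the current residual has the form

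$$r=\sum_{t\le i<k'}z_ie_i+\sum_{s=1}^\nu G_s\xi^s+G_0f', \tag{20}$$

where the $\xi^s$ are residuals as in Lemma 3(b) and $f'$ is a residual as in (A3). In particular, $\|G^Tr\|_\infty=O(1)$. For odd $a$, interval sums of $\chi_a$ have magnitude at most 2. Since the $z_i$ decrease, $\|W^Tr\|_\infty\le18/\sqrt k$.

First consider the atoms not listed in the four phases. All selected atoms, and $r$, lie in the span $\mathcal X$ of $G$ and $e_0,\dots,e_{k'+N-1}$. The unlisted inner atoms outside $\mathcal J^o$ are orthogonal to $\mathcal X$ and have score zero. For outer $j$, (16)–(18) and (20) give

$$|e_j^Tr|\le\mu_0\big(C_0\nu l+\sqrt h\big)=O(\sqrt\theta),$$

$$|(\Omega u_j)^Tr|\le90\mu_0\sqrt{k'}+O(\mu_0)\big(\sqrt{\theta n}+\nu/\sqrt k\big)=O(\sqrt\theta).$$

Since $\Omega\mathcal X=\mathcal X$, the projection of an outer atom onto $\mathcal X$ has squared norm at most $\mu_0^2\dim\mathcal X=O(\theta)$. Its distance from the selected span is therefore at least $1/2$. For small $\theta$, all outer atoms have score less than $1/(4\Gamma)$.

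Each atom $e_i$ of Phase 4 is orthogonal to all other inner atoms. Until it is selected, its score is $z_i\in[\frac1{4\Gamma},\frac1{2\Gamma}]$.

In Phase 1, the next atom $e_t$ has score $z_t\ge8$. By Lemma 3(b), (A1), and (A2), each column of $\Psi_0,\dots,\Psi_\nu$ has correlation at most $2+O(k^{-1/2})$ in magnitude. Its $G$-component has norm at least $1/2$, so its score is at most 5. Hence $e_t$ is selected.

In Phase 2, the columns of $\Psi_s$, $s\ge1$, have the same scores as in the corresponding run on $(X,\xi)$. So some score is at least $1/2$. Column $j$ of $\Psi_0$ has correlation of magnitude

$$\Big|(R^Tf)_j-\sum_{s=1}^\nu V_{js}(A^T\xi^s)_1\Big|\le\frac1{10}+\eta C_0\le\frac15 .$$

Its $G_0$-component has norm at least $1/2$, so its score is at most $2/5$. Hence one of the $\nu$ runs advances.

In Phase 3, the columns of $\Psi_0$ have the same scores as in the run on $(R,f)$. By (A3), the largest is at least $1/\Gamma$, so that run advances. In Phase 4, the largest score is $z_t$. This proves the claim.

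Before Phase 3 ends, $\|r\|_2^2>E\ge\delta^2$. So the algorithm stops only after all columns of $\Psi_0$ are selected, and then $G_0^Tr=0$. Every other selected atom is orthogonal to $G_0$, and $G_0^Ty=f$. The output coefficients on $\Psi_0$ are therefore exactly $R^{-1}f$. Since $\alpha^o$ vanishes there, (19) gives

$$\|\alpha-\alpha^o\|_2\ge\|R^{-1}f\|_2\ge\|R^{-1}f\|_2\,\epsilon/\sqrt n .$$

This proves (15). For the OGA, $Q=(3k)^{1/\nu}\le\sqrt{3k}$, so Lemma 4 gives $\|R^{-1}f\|_2\ge e^{k/Q}$ for large $k$. The choice of $\nu$ and $k$ gives

$$Q\le\max\big\{(3k)^{2/(\theta\mu k)},\ Q_0^2\big\}\le Q_0^2K^{4/(\theta^3\mu K)} .$$

Thus (14) holds with $c=\theta^2/(2Q_0^2)$, provided $C\ge4/\theta^3$. Finally, the score estimates at the start of Phase 1 give $\|\Phi^Tz\|_\infty\le9$, while $\epsilon\ge\sqrt{\theta n}/(4\Gamma)$. This gives the asserted bound on $\Phi^Tz$ for large $C$. ■

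*Corollary 1:* Let $\kappa,n,\mu,N$ be as in Theorem 2. There exists $C'$, depending only on $\kappa$, such that the following holds whenever $C'(\ln n)/\mu\le K\le n$. The supremum of $\|\alpha^{\rm OGA}-\alpha^o\|_2/\epsilon$, over tight frames of coherence at most $\mu$ and instances satisfying (3) and (4), is $\exp(\Theta(K))$. The implied constants depend only on $\kappa$.

*Proof:* If $C'\ge C$, then $K^{-C/(\mu K)}\ge1/e$. For large $C'$, the factors $n^{\pm1/2}$ in Theorem 1(b) and (14) are absorbed into the exponent. ■

We close with four comments on the scope of Theorem 2.

1. For the SPA, Theorems 1 and 2 locate the loss of stability at $K=\Theta(1/\mu)$. Beyond this point, no finite bound on the error divided by $\epsilon$ holds in terms of $n,m,\mu,N$ and $\delta/\epsilon$. A larger $\alpha^o_{\min}$ does not help.

2. The condition $\kappa>0$ is necessary for (15). If $\max|U_{ij}|=1/\sqrt n$, then $\sqrt n\,U$ is a Hadamard matrix. There are finitely many of these in each dimension, so the pseudo-inverses of all submatrices of $[I\ \ U]$ are uniformly bounded.

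3. The noise in Theorem 2 does not resemble any atom. Every vector of norm $\epsilon$ has correlation at least $\epsilon/\sqrt n$ with some atom of a tight frame, and ours exceeds this only by a constant factor. The true support is also found correctly. The instability comes entirely from the subsequent steps.

4. When $\mu K$ lies between $2C$ and $C'\ln n$, our bounds for the OGA do not match in general. The lower exponent is $cK^{1-C/(\mu K)}\ge c\sqrt K$, and the upper exponent is $K\ln4$. We do not know the exact order in this window, and we have not optimized the constants.
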